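# The Exponent 2d Is Optimal for Learning Non-Collapsing Shallow Theories, Assuming Pseudorandom Functions in NC¹

Claude

*Autonomous unpublished manuscript*

## Abstract

An equational theory is *non-collapsing shallow* if it has a presentation whose variables all occur at depth one. Caulfield and Tiwari showed that, over a fixed signature, such theories can be learned in polynomial time from ground membership queries and equivalence queries. For a target of size $n$ and maximum arity $d$, their learner compares $O(n^{2d})$ pairs of terms.

This paper shows that the exponent $2d$ cannot be improved if NC¹ contains pseudorandom functions. Under this assumption, for every $d$ there is a fixed signature over which every polynomial-time learner needs either $n^{2d-\epsilon}$ membership queries or $n^{d-\epsilon}$ equivalence queries of length at least $n^{d-\epsilon}$. The bound holds for any efficiently evaluable hypotheses and uses counter-examples of logarithmic size. Both alternatives are attained, up to $n^{O(\epsilon)}$ and a polynomial in the counter-example size, when membership queries may contain auxiliary constants. In that model, a learner with unlimited computation needs only about $n^2$ queries for every $d$. Finally, it is shown without any assumption that a learner whose hypotheses are presentations over the target signature needs queries of total size $\Omega((n/\log n)^d)$.

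## 1. Introduction

A finite set of equations can serve as a specification or as a program, so it is natural to ask when such a set can be recovered from its ground consequences. Shallow equations, in which no variable lies deeper than depth one, are a good setting for this question. Their word problem is decidable (Comon et al., 1994), and it is solvable in polynomial time over a fixed signature (Nieuwenhuis, 1996).

Caulfield and Tiwari, in *Exact Learning of Equational Theories*, carried the query model of Angluin (1987) over to non-collapsing shallow theories. Their learner collects representatives of the classes that matter at depth one, applies every function symbol to them, and asks which of the resulting terms are equal. For a target of size $n$ and arity $d$, there are $O(n^d)$ such terms and $O(n^{2d})$ pairs. Counting does not explain this cost, since there are only $2^{O(n)}$ targets. We know of no earlier lower bound for this problem whose exponent grows with $d$.

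Lower bounds are better understood in grammatical inference. Balcázar et al. (1994) studied the trade-off between the two kinds of queries for finite automata. Angluin and Kharitonov (1995) used cryptography to show that richer classes cannot be learned in polynomial time at all. Cryptography has also given polynomial lower bounds on the examples (Decatur et al., 1999) and rounds of queries (Fischlin, 2001) that efficient learners need, for concept classes designed for that purpose.

Our goal is to find the exact exponent for non-collapsing shallow theories. Let $L$ be the size of the largest counter-example. The main result (Theorem 7) assumes pseudorandom functions in NC¹ and concerns one signature with $8d+4$ symbols. It says that a polynomial-time learner with efficiently evaluable hypotheses must ask either $n^{2d-\epsilon}$ membership queries or $n^{d-\epsilon}$ equivalence queries of length at least $n^{d-\epsilon}$. Hence no such learner runs in time $n^{2d-\epsilon}L^{O(1)}$. With the auxiliary constants of Caulfield and Tiwari, which the lower bound permits, time $n^{2d}(L\log n)^{O(1)}$ suffices (Theorem 11). We also prove an unconditional bound with exponent $d$ for hypotheses that are presentations over the target signature (Theorem 9).

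The idea is that about $n$ shallow equations can encode a random-looking perfect matching between two sets of about $n^d$ ground terms. Every intermediate term in the proof of a matched pair contains a secret subterm. The learner therefore sees only the matching, and finding an unknown matching has quadratic cost.

Several ingredients are borrowed. Secret strings were used to defeat membership queries by Angluin (1981), and the power of hidden symbols is a classical theme of algebraic specification (Bergstra and Tucker, 1987). We use the register programs of Ben-Or and Cleve (1992), which build on Barrington (1989). We also use the Thorp shuffle as a cipher on a small domain, following Morris et al. (2009).

## 2. Notation and Background

### Terms and Presentations

Our terminology is that of Baader and Nipkow (1998). Let $\Sigma$ be a finite signature of maximum arity $d\ge1$, and let $T(\Sigma)$ be its set of ground terms. The *head* of $f(t_1,\dots,t_r)$ is $f$, and its *arguments* are $t_1,\dots,t_r$. A *presentation* $E$ is a finite set of equations. We write $|E|$ for the number of equations and $\|\cdot\|$ for the number of symbol occurrences, which we call *size*. We write $s\approx_E t$ if $E$ proves $s\approx t$.

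A presentation is *non-collapsing shallow* if every occurrence of a variable is an argument of a side of an equation. Logarithms are binary. Asymptotic notation treats $\Sigma$ as fixed unless we say otherwise.

### Learners

A learner knows $\Sigma$ and a bound $n$ on the size of a non-collapsing shallow target $E$. Let $C_\alpha:=\{\alpha_1,\dots,\alpha_{2d}\}$ be a set of *auxiliary constants* outside $\Sigma$. An oracle for $E$ answers two kinds of queries.

- *Membership query:* given $s,t\in T(\Sigma\cup C_\alpha)$, it says whether $s\approx_E t$.
- *Equivalence query:* given a hypothesis, it returns an equation over $T(\Sigma)$ on which the hypothesis and $E$ disagree. If there is none, the learner *succeeds*.

Auxiliary constants do not occur in $E$, so they behave as variables. Our lower bounds allow them, and so also apply to learners that do without them.

A hypothesis is a bit string, read in some fixed language as a set of ground equations. Its *length* is its number of bits. The language is *evaluable* if a polynomial-time algorithm decides whether a given hypothesis contains a given equation. Shallow presentations over a fixed signature are evaluable (Nieuwenhuis, 1996), and so are circuits.

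Learners may be randomized, and they write each query in full. At any moment, $L$ is the size of the largest counter-example so far, with $L=2$ initially. As in Angluin (1987), a time bound in terms of $n$ and $L$ must hold at every moment of the run.

### Pseudorandom Functions

**Assumption PRF.** There are a constant $c$ and, for each $\kappa$, a randomly keyed function $\Phi_K:\{0,1\}^\kappa\to\{0,1\}$ with the following properties.

- Each $\Phi_K$ has a formula of depth at most $c\log\kappa$ over binary AND, binary XOR and constants.
- No probabilistic algorithm running in time polynomial in $\kappa$ distinguishes oracle access to $\Phi_K$ from oracle access to a random function, except with negligible advantage.

Here *negligible* means smaller than every inverse polynomial for large parameters. The assumption follows from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers (Naor and Reingold, 2004).

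## 3. Hiding a Permutation in a Shallow Theory

This section constructs the hard targets. The proofs of its lemmas are in the appendix.

### 3.1 Programs and Their Presentations

Let $Q:=\{0,1\}^3$ and $q_0:=(0,1,0)$. Our signature is

$$\Sigma_d:=\{\bot:0,\ \mathtt 0:1,\ \mathtt 1:1,\ f:d\}\cup\{h_{j,q}:d\mid 1\le j\le d,\ q\in Q\}.$$

We call $f$ and the $h_{j,q}$ *control symbols*. We set $g:=h_{1,q_0}$ and $h_{d+1,q}:=h_{1,q}$. A binary *word* $b_1\cdots b_r$ is identified with the term $b_1(\cdots b_r(\bot)\cdots)$.

Fix $k\ge1$, and let $A:=\{0,1\}^k$, $U:=A^d$ and $N:=|U|=2^{kd}$. For $u,v\in U$, define

$$F_u:=f(\mathtt 0u_1,\dots,\mathtt 0u_d),\qquad G_v:=g(\mathtt 1v_1,\dots,\mathtt 1v_d).$$

The $N^2$ equations $F_u\approx G_v$ are the *test equations*. A permutation $\pi$ of $U$ determines the ground presentation

$$M_\pi:=\{F_u\approx G_{\pi(u)}\mid u\in U\}.$$

A *program* $\rho$ with $R\ge2$ rounds consists of permutations $\rho_{r,j}$ of $Q\times A$, for $1\le r\le R$ and $1\le j\le d$. It starts with state $q=q_0$ and an input $u\in U$. In round $r$, for $j=1,\dots,d$ in turn, it replaces $(q,u_j)$ by $\rho_{r,j}(q,u_j)$. It *computes* $\pi$ if on every input $u$ it ends with state $q_0$ and tuple $\pi(u)$.

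Choose a word $p$ of length $\ell>k+1$, the *password*. Each $a\in A$ receives one *name* for each *index* $r=0,\dots,R$:

$$w_0(a):=\mathtt 0a,\qquad w_R(a):=\mathtt 1a,\qquad w_r(a):=\langle r\rangle\,a\,p\quad(0<r<R).$$

Here $\langle r\rangle$ is $r$ written with $\lceil\log R\rceil$ bits. All names are distinct. Those with $0<r<R$ contain $p$ as a subterm and are called *secret*.

For every $r,j,q,a$, with $(q',a'):=\rho_{r,j}(q,a)$, the presentation $E(\rho,p)$ contains

$$h_{j,q}(x_1,\dots,w_{r-1}(a),\dots,x_d)\approx h_{j+1,q'}(x_1,\dots,w_r(a'),\dots,x_d),$$

where the names stand in argument $j$. There is one exception: for $(r,j)=(1,1)$, we use only $q=q_0$ and replace the left head by $f$.

This presentation is non-collapsing shallow. It has at most $8dR2^k$ equations, each of size $O(d+\ell+\log R)$ with an absolute constant.

**Example 1** *Let $d=R=2$, and let every $\rho_{r,j}$ be the identity. Write $h:=h_{2,q_0}$ and $\hat a:=w_1(a)$. The equations for state $q_0$ are*

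$$f(\mathtt 0a,y)\approx h(\hat a,y),\quad h(x,\mathtt 0a)\approx g(x,\hat a),\quad g(\hat a,y)\approx h(\mathtt 1a,y),\quad h(x,\hat a)\approx g(x,\mathtt 1a).$$

*These $4\cdot2^k$ equations prove the $4^k$ equations $f(\mathtt 0a,\mathtt 0b)\approx g(\mathtt 1a,\mathtt 1b)$. Each proof passes through three terms that contain the password.*

Equations that avoid the password reveal nothing about the program except the permutation it computes.

**Lemma 1** *Let $\rho$ compute $\pi$, and let $s,t\in T(\Sigma_d\cup C_\alpha)$ not contain $p$ as a subterm. Then $s\approx_{E(\rho,p)}t$ if and only if $s\approx_{M_\pi}t$.*

### 3.2 Properties of $M_\pi$

The first property limits what a membership query of any size can ask.

**Lemma 2** *The class of $F_u$ under $M_\pi$ is $\{F_u,G_{\pi(u)}\}$, and a term with no subterm of the form $F_u$ or $G_v$ is alone in its class. Given ground terms $s,t$, one can in polynomial time either conclude that $s\not\approx_{M_\pi}t$ for all $\pi$, or produce a conjunction of statements "$\pi(u)=v$" that holds exactly when $s\approx_{M_\pi}t$.*

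The second says that the ground theory of $M_{\mathrm{id}}$ has no small presentation. For $i\in\{\mathtt 0,\mathtt 1\}$, let $z_i:=i(f(\bot,\dots,\bot))$.

**Lemma 3** *Let $H$ be any presentation over $\Sigma_d$ with $|H|<N$. Then $H$ and $M_{\mathrm{id}}$ disagree on a test equation, or on an instance of an equation of $H$ in which every variable is replaced by $z_0$ or $z_1$.*

### 3.3 Programs for Shuffles

View $U$ as $\{0,1\}^D$, where $D:=kd$. Functions $\phi_1,\dots,\phi_S:\{0,1\}^{D-1}\to\{0,1\}$ define a permutation of $U$, their *shuffle*, in $S$ steps. Step $i$ takes the bit whose position is congruent to $i$ modulo $D$, and adds to it, modulo 2, the value of $\phi_i$ on the other bits.

With independent uniformly random $\phi_i$, this is the Thorp shuffle in the form defined by Morris (2008). We use Theorem 1 of that paper. Sharper bounds are known, but any polynomial suffices here.

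**Theorem 4 (Morris)** *After $O(D^{44})$ steps, the Thorp shuffle of $2^D$ cards is within total variation distance $1/4$ of a uniformly random permutation.*

Sweeps of $D$ steps form a random walk on the symmetric group. By the usual submultiplicativity of the distance to stationarity, the distance after $S:=D^{46}$ steps is $2^{-\Omega(D^2)}$.

**Lemma 5** *If $\phi_1,\dots,\phi_S$ have formulas of depth at most $\Delta$, then their shuffle is computed by a program with at most $S(2\cdot4^\Delta+1)$ rounds.*

## 4. Lower Bounds for Learning From Queries

We first bound the cost of learning a truly random matching. We then transfer the bound to the small presentations of Section 3.

### 4.1 Learning a Random Matching

The *matching oracle* for $\pi$ answers membership queries according to $M_\pi$. It answers a hypothesis with the first test equation $F_u\approx G_v$, in lexicographic order of $(u,v)$, on which the hypothesis disagrees with $M_\pi$. If there is none, the game ends and the learner *wins*.

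Call a hypothesis *long* if its length is at least $N/2$, and *short* otherwise. Let $\beta:=\lfloor N/\log N\rfloor$.

**Lemma 6** *Let $N$ be sufficiently large and let $\pi$ be uniformly random. For any learner and any hypothesis language, the probability of winning with at most $N^2/256$ membership queries and at most $\beta$ long hypotheses is at most $2^{-N/4}$. The number of short hypotheses is not restricted.*

**Proof** Fix the learner's coins. Let $U_0$ consist of the first $\beta$ elements of $U$. Call $\pi$ *exceptional* if some short hypothesis is correct on all test equations with $u\in U_0$. Such a hypothesis determines $\pi$ on $U_0$, and there are fewer than $2^{N/2}$ short hypotheses. So $\pi$ is exceptional with probability at most

$$\frac{2^{N/2}}{N(N-1)\cdots(N-\beta+1)}\le 2^{N/2}(2/N)^\beta=2^{-N/2+o(N)}.$$

Suppose that $\pi$ is not exceptional and that the learner wins within the stated limits. Let $m:=N^2/256$. We encode $\pi$ by three records.

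1. *The restriction of $\pi$ to $U_0$.* There are at most $N^\beta\le2^N$ possibilities. This record determines the reply to every short hypothesis, since the first error of such a hypothesis has $u\in U_0$.

2. *The replies to the long hypotheses,* padded to $\beta$ entries. A reply is a test equation or "win". There are at most $(N^2+1)^\beta\le2\cdot4^N$ possibilities.

3. *A bit string for the membership queries.* Apply Lemma 2 to each query. If it gives a conjunction, go through the conjuncts in order, skipping any that has already been recorded as true. For a true conjunct, write 1 and continue. For a false conjunct, write 0 and move to the next query. The whole string has at most $m$ zeros and at most $N$ ones. Pad it at the end to have exactly these numbers. There are $\binom{m+N}{N}$ possibilities.

These records allow us to replay the run, and the winning hypothesis determines $\pi$. Using $\binom{m+N}{N}\le(m+N)^N/N!$ and $N!\ge(N/e)^N$, the fraction of permutations encoded in this way is at most

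$$\frac{2\cdot8^N(m+N)^N}{(N!)^2}\le2\left(8e^2\left(\frac1{256}+\frac1N\right)\right)^N\le2^{1-N}$$

for $N\ge256$. Adding the exceptional permutations gives the lemma. ■

### 4.2 Polynomial-Time Learners

We now prove the main result. Fix $\epsilon>0$. A query is *within budget* if it and the queries before it include

- at most $n^{2d-\epsilon}$ membership queries, and
- at most $n^{d-\epsilon}$ equivalence queries of length at least $n^{d-\epsilon}$.

**Theorem 7** *Assume PRF. Let $d\ge1$ and $\epsilon>0$, and let $\mathcal A$ be a learner over $\Sigma_d$ that has an evaluable hypothesis language and runs in time polynomial in $n$ and $L$. For every sufficiently large $n$, there are a non-collapsing shallow presentation $E$ with $\|E\|\le n$ and an oracle for $E$ with the following property. Except with negligible probability, every equivalence query of $\mathcal A$ that is within budget is answered by a counter-example of size $O(\log n)$.*

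**Proof** *Parameters.* Choose a positive integer $\gamma$ with $d(2c+1)/(\gamma+2c+1)<\epsilon/2$. Let $\kappa$ be the largest power of two with $\kappa^{\gamma+2c+1}\le n$, and set

$$k:=\gamma\log\kappa,\qquad \ell:=k^2,\qquad D:=kd,\qquad S:=D^{46}.$$

Then $N=\kappa^{\gamma d}=\Theta(n^{d\gamma/(\gamma+2c+1)})$, and the exponent of $n$ exceeds $d-\epsilon/2$. For large $n$,

$$n^{2d-\epsilon}\le N^2/256,\qquad n^{d-\epsilon}\le\beta\le N/2.$$

A win within budget therefore respects the limits of Lemma 6.

*The targets.* Given $\Phi:\{0,1\}^\kappa\to\{0,1\}$, let $\phi_i(y)$ be the value of $\Phi$ on a fixed-width encoding of $(i,y)$, padded with zeros. The encoding needs only $O(\log\kappa)$ bits. Let $\pi_\Phi$ be the shuffle of $\phi_1,\dots,\phi_S$.

For $\Phi=\Phi_K$, Lemma 5 gives a program $\rho_K$ for this permutation with at most $S(2\kappa^{2c}+1)$ rounds. For every password $p$ of length $\ell$ and large $n$,

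$$\|E(\rho_K,p)\|\le\kappa^{\gamma+2c}(\log\kappa)^{O(1)}\le n.$$

Test equations have size $L_0=O(\log n)$. Let $\tau$ be the time bound of $\mathcal A$ at $(n,L_0)$. It is polynomial in $n$.

*The matching cannot be learned.* We claim that, for a random key $K$, the learner has negligible probability of winning within budget and within $\tau$ steps against the matching oracle for $\pi_{\Phi_K}$.

Consider the following distinguisher with oracle $\Phi$, for $\kappa$ a power of two. It picks $n$ at random from the polynomially many values that give this $\kappa$. It tabulates $\pi_\Phi$ with $NS$ calls to $\Phi$. It runs $\mathcal A$ for at most $\tau$ steps against the matching oracle, and accepts if $\mathcal A$ wins within budget. Membership queries are answered using Lemma 2, and each hypothesis is evaluated on all $N^2$ test equations. The running time is polynomial in $\kappa$.

If $\Phi$ is a random function, the $\phi_i$ are independent and uniform. By Theorem 4 and Lemma 6, the distinguisher then accepts with probability at most $2^{-\Omega(D^2)}+2^{-N/4}$. This is negligible because $D=\Theta(\log\kappa)$. By PRF, it also accepts $\Phi_K$ with negligible probability. Each value of $n$ is picked with inverse-polynomial probability, so the claim follows.

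*The password is not found.* Choose $p$ uniformly and independently of $K$, and let $E:=E(\rho_K,p)$. The oracle for $E$ returns the first test equation on which a hypothesis errs. If there is none, it gives any legal answer.

Fix $K$ and the learner's coins. The first $\tau$ steps of the run against the matching oracle do not depend on $p$, and its membership queries have at most $\tau$ subterms in total. With probability at least $1-\tau2^{-\ell}$, none of these is $p$. Test equations do not contain $p$ either. In that case, Lemma 1 shows that the run against the oracle for $E$ is the same run, up to a win or step $\tau$. This run cannot pass step $\tau$ before a win, since all counter-examples until then have size $L_0$.

The quantity $\tau2^{-\ell}$ is negligible. Together with the claim, this shows that every equivalence query within budget is answered by a test equation, except with negligible probability over $K$, $p$ and the coins. By averaging, the same holds for some fixed $K$ and $p$. ■

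**Corollary 8** *Assume PRF, and let $d\ge1$ and $\epsilon>0$. No learner with an evaluable hypothesis language runs in time $n^{2d-\epsilon}L^{O(1)}$ and succeeds with probability at least $1/2$ for every non-collapsing shallow target over $\Sigma_d$ and every oracle.*

**Proof** Apply Theorem 7 with $\epsilon/3$. With probability at least $1/2-o(1)$, the learner makes a query outside the budget while $L=O(\log n)$. By the end of the first such query, it has taken at least $n^{2d-2\epsilon/3}$ steps. For large $n$, this exceeds its time bound. ■

In particular, under PRF, the signature cannot be made part of the input of a polynomial-time learner of this kind. Even a running time $C_\Sigma\cdot(nL)^{O(1)}$, with arbitrary $C_\Sigma$ and an absolute exponent, is impossible.

### 4.3 Learners With Unlimited Computation

If hypotheses are presentations over the target signature, half of the exponent can be proved without cryptography. The argument is in the style of the certificate lower bounds of Hellerstein et al. (1996): the oracle answers according to a theory that has no small presentation.

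**Theorem 9** *Let $d,k,\tau\ge1$ and $\ell>k+1$. Let $\mathcal A$ be any learner whose hypotheses are presentations over $\Sigma_d$, shallow or not. There are a non-collapsing shallow target with at most $16d2^k$ equations, each of size $O(d+\ell)$, and an oracle for it with the following property. The probability that $\mathcal A$ succeeds using queries of total size at most $\tau$, and only hypotheses with fewer than $2^{kd}$ equations, is at most $\tau2^{-\ell}$.*

**Proof** Let $\rho$ be the identity program with two rounds. Run $\mathcal A$, answering membership queries according to $M_{\mathrm{id}}$ and hypotheses with the equations of Lemma 3. Stop before the first query that exceeds one of the limits. This run does not depend on $p$, and the learner does not succeed in it.

A uniformly random $p$ occurs in its queries with probability at most $\tau2^{-\ell}$. A counter-example from Lemma 3 contains $p$ only if the hypothesis does, since a term containing $z_0$ or $z_1$ is not a word. If $p$ does not occur, Lemma 1 shows that all answers are legal for $E(\rho,p)$. Let the oracle give these answers whenever they are legal, and fix $p$ by averaging. ■

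For fixed $d$, take $k\ge2$, $\ell:=2kd$ and $\tau:=2^{kd}$. The target has size $n=O(k2^k)$, so success with probability $1/2$ requires queries of total size $\Omega((n/\log n)^d)$.

For growing $d$, take $k:=1$, $\ell:=d+2$ and $\tau:=2^d$. Targets of size $O(d^2)$ then require queries of total size more than $2^d$.

Unlike in Theorem 7, the counter-examples here need not be short. They can be up to $d+2$ times as large as the learner's own equations.

## 5. Learners That Attain the Bounds

This section gives three learners over an arbitrary fixed signature of maximum arity $d$. All three use auxiliary constants in membership queries. The first is the learner in Section 5 of Caulfield and Tiwari, with the treatment of counter-examples changed so that the exponent can be read off.

Call a ground term *anchored* if it is $E$-equivalent to a ground argument of a side of an equation of $E$. There are at most $n$ anchored classes. The following is a form of Lemma 3 of Caulfield and Tiwari.

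**Lemma 10** *Let $s\approx_E t$ be a ground equation, let $y$ be a ground term that is not anchored, and let $\alpha\in C_\alpha$. The equation remains true if every argument of $s$ and $t$ that is equivalent to $y$ is replaced by $\alpha$.*

**Proof** Make the replacement in every term of a ground derivation from $s$ to $t$. A step below the root preserves the class of each argument, so it either survives or becomes trivial. In a step at the root, the replaced arguments are matched by variables, since $y$ is not anchored. The step survives if each variable whose value is equivalent to $y$ is given the value $\alpha$. ■

### 5.1 Hypotheses and Counter-Examples

Each learner maintains three objects:

- a set $B\subseteq T(\Sigma)$ of pairwise inequivalent anchored terms, initially empty;
- the set $W$ of all terms with head in $\Sigma$ and arguments in $B\cup C_\alpha$, taken over the current and all earlier values of $B$;
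- a partition of $W$ into *blocks*, which new terms enter as singletons.

The hypothesis $H$ equates each term of $W$ with the first term of its block, reading auxiliary constants as variables. It is non-collapsing shallow.

A counter-example with $s\approx_E t$ and $s\not\approx_H t$ is called *positive*. It is processed as follows.

1. Let $Y$ be the set of subterms of $s$, $t$ and the members of $B$. Split $Y$ into $E$-classes by membership queries. If some $b\in B$ is equivalent to a smaller term of $Y$, replace $b$ by that term and stop.
2. In each class, choose a representative of minimum size, taking the member of $B$ if there is one. Write $\bar y$ for the representative of $y$.
3. For each $y\in Y$, take the equation $y\approx\bar y$ and replace every argument $z$ on both sides by $\bar z$. Then replace the distinct arguments outside $B$ by distinct auxiliary constants. Do this for one term at a time, in all of its argument positions, and query the equation after each replacement. If an answer is false, add the term just replaced to $B$ and stop.
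4. Otherwise, step 3 has produced a true equation between terms of $W$ for each $y$. Return one whose sides lie in different blocks.

In step 3, the equation is true before any auxiliary constant is inserted. An auxiliary constant is equivalent only to itself, since no side of an equation of $E$ is a variable. So Lemma 10 applies to each replacement, and a term added to $B$ is anchored. By step 2, it is inequivalent to the other members of $B$.

The equation required in step 4 exists. If it did not, $H$ would prove every equation produced in step 3. We would then get $y\approx_H\bar y$ for all $y\in Y$, by induction on size. Indeed, every argument $z$ of $y$ or $\bar y$ is in $Y$ and is smaller than $y$, so $z\approx_H\bar z$. The equation with arguments $\bar z$ is an instance of the one produced for $y$. It would follow that $s\approx_H\bar s=\bar t\approx_H t$, a contradiction.

Every member of $B$ is a subterm of a counter-example, so its size is at most $L$. Each of at most $n$ classes is added once and has its representative shortened fewer than $L$ times. Thus $B$ changes at most $nL$ times. A change adds $O(n^{d-1})$ terms to $W$, so $|W|=O(n^dL)$.

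Finally, $|Y|=O(nL)$, and the subterms of members of $B$ were already classified in the previous call. Each call therefore needs $O(nL^2)$ membership queries.

### 5.2 Choosing the Blocks

**Theorem 11** *Over a fixed signature of maximum arity $d\ge1$, with auxiliary constants in membership queries, non-collapsing shallow theories have deterministic learners with the following bounds. All hypotheses are non-collapsing shallow presentations with $O(n^dL)$ equations.*

| Learner | Membership queries | Equivalence queries | Time |
|---|---|---|---|
| Eager | $O(n^{2d}L^3)$ | $O(nL)$ | $n^{2d}(L\log n)^{O(1)}$ |
| Lazy | $O(n^{d+1}L^3)$ | $O(n^dL)$ | $n^{2d}(L\log n)^{O(1)}$ |
| Voting | $O(n^2L^3)$ | $O(nL)$ | unrestricted |

**Proof** *Eager.* Compare each new term of $W$ with all earlier terms, and let the blocks be the $E$-classes. This takes $O(n^{2d}L^2)$ queries. Every equation of $H$ is true, so all counter-examples are positive. Step 4 cannot occur, so each counter-example changes $B$.

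*Lazy.* Merge two blocks only when step 4 returns an equation between them. Again all counter-examples are positive. Each causes a change of $B$ or a merge, and there are fewer than $|W|$ merges.

For both learners, membership queries have size $O(L)$. Writing a hypothesis and processing its counter-example takes time $n^d(L\log n)^{O(1)}$. This gives the first two rows.

*Voting.* We use the halving method (Angluin, 1988). Let $V$ be the set of non-collapsing shallow presentations of size at most $n$, with variables among $x_1,\dots,x_{2d}$, that agree with all answers so far. It contains a renaming of the target, and initially $|V|=2^{O(n)}$. The *support* of an equation is the fraction of $V$ that proves it. An equation is *balanced* if its support is in $[1/3,2/3]$. Querying a balanced equation removes at least a third of $V$.

Before each equivalence query, ask balanced equations between terms of $W$ until none remains. Having support above $2/3$ is then a transitive relation on $W$: the composite of two such equations has support above $1/3$ and is not balanced. Use the classes of this relation as blocks.

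A positive counter-example either changes $B$ or yields, in step 4, a true equation whose support was below $1/3$.

Now let $s\approx t$ be a counter-example with $s\approx_H t$. If its support was above $2/3$, it removes that fraction of $V$. Otherwise, find a ground derivation $s=v_0,v_1,\dots,v_r=t$ from $H$, and measure supports as they were when $H$ was submitted. Each step has support above $2/3$. The support of $s\approx v_i$ therefore starts at 1 and drops by less than $1/3$ per step. At the first $i$ where it is at most $2/3$, the equation is balanced, and we query it.

Thus every counter-example changes $B$ or leads to the removal of at least a third of $V$. Such removals happen $O(n)$ times in all, which gives the last row. ■

These bounds hold at every moment of the run. Let $d\ge2$ and $0<\epsilon<1$. The eager learner shows that the membership budget in Theorem 7 cannot be raised to $n^{2d+\epsilon}$. The lazy learner shows that neither threshold for equivalence queries can be raised to $n^{d+\epsilon}$. The voting learner shows that the theorem is false without the restriction to polynomial time.

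## 6. Conclusion & Future Work

Assuming pseudorandom functions in NC¹, the best possible exponent of $n$ for learning non-collapsing shallow theories of arity $d$ with auxiliary constants is $2d$. The cost of comparing all pairs of terms can be moved from membership queries to equivalence queries, but an efficient learner cannot avoid it.

Two questions remain. Our signature has $8d+1$ control symbols of arity $d$, and we do not know the exponent when only one symbol has large arity. Our programs also carry only three bits between arguments, which is why we use functions with small formulas. It is open whether the same bound follows from one-way functions alone.

## References

Dana Angluin. A note on the number of queries needed to identify regular languages. *Information and Control*, 51(1):76–87, 1981.

Dana Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.

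Dana Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

Dana Angluin and Michael Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2):336–355, 1995.

Franz Baader and Tobias Nipkow. *Term Rewriting and All That.* Cambridge University Press, 1998.

José L. Balcázar, Josep Díaz, Ricard Gavaldà, and Osamu Watanabe. The query complexity of learning DFA. *New Generation Computing*, 12(4):337–358, 1994.

David A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38(1):150–164, 1989.

Michael Ben-Or and Richard Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21(1):54–58, 1992.

Jan A. Bergstra and John V. Tucker. Algebraic specifications of computable and semicomputable data types. *Theoretical Computer Science*, 50(2):137–181, 1987.

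Benjamin Caulfield and Ashish Tiwari. Exact learning of equational theories. Manuscript.

Hubert Comon, Marianne Haberstrau, and Jean-Pierre Jouannaud. Syntacticness, cycle-syntacticness, and shallow theories. *Information and Computation*, 111(1):154–191, 1994.

Scott E. Decatur, Oded Goldreich, and Dana Ron. Computational sample complexity. *SIAM Journal on Computing*, 29(3):854–879, 1999.

Marc Fischlin. Cryptographic limitations on parallelizing membership and equivalence queries with applications to random-self-reductions. *Theoretical Computer Science*, 268(2):199–219, 2001.

Lisa Hellerstein, Krishnan Pillaipakkamnatt, Vijay Raghavan, and Dawn Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43(5):840–862, 1996.

Ben Morris. The mixing time of the Thorp shuffle. *SIAM Journal on Computing*, 38(2):484–504, 2008. Theorem numbering follows arXiv:math/0507307.

Ben Morris, Phillip Rogaway, and Till Stegers. How to encipher messages on a small domain: deterministic encryption and the Thorp shuffle. In *CRYPTO*, pages 286–302, 2009.

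Moni Naor and Omer Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51(2):231–262, 2004.

Robert Nieuwenhuis. Basic paramodulation and decidable theories. In *LICS*, pages 473–482, 1996.

## Appendix

**Lemma 1** Let $\rho$ compute $\pi$, and let $s,t\in T(\Sigma_d\cup C_\alpha)$ not contain $p$ as a subterm. Then $s\approx_{E(\rho,p)}t$ if and only if $s\approx_{M_\pi}t$.

**Proof** Write $E:=E(\rho,p)$, and orient its equations from left to right. Following the program rewrites $F_u$ to $G_{\pi(u)}$ in $dR$ steps. This proves the "if" direction.

*Normal forms.* A step changes one control symbol and raises the index of one of its arguments. Indices are at most $R$, so the system terminates. Left sides are linear and have a control symbol only at the root. Two rules with the same left head have different names in the same argument. There are therefore no critical pairs, and the system is confluent.

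Words are normal forms. Steps preserve the number of control symbols, so a term whose normal form is a word is that word.

*Root steps.* At most one rule applies at the root of a term. A term also has at most one predecessor under root steps. Its head determines $j$ and $q'$, its $j$th argument determines $r$ and $a'$, and $\rho_{r,j}$ is injective. Consequently, if two terms reach a common term by root steps, then one reaches the other by root steps.

*Claim.* If $s'$ reaches $t'$ by at least one root step, and no argument of $s'$ or $t'$ is a secret name, then $s'=F_u$ and $t'=G_{\pi(u)}$ for some $u$.

An argument that is rewritten starts as a non-secret name of index below $R$, so it starts at index 0. It ends as a non-secret name of positive index, so it ends at index $R$. It is therefore rewritten $R\ge2$ times. Root steps visit the arguments in cyclic order, so every argument is rewritten, and every argument goes from index 0 to index $R$.

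The step that takes argument 1 from index 0 to index 1 has left head $f$. No right side has head $f$, so this is the first step. Hence $s'=F_u$ for some $u$, and the $dR$ steps are the run of the program on $u$. This proves the claim.

*Induction.* We prove the "only if" direction by induction on $\|s\|$. Let $s\approx_E t$, and obtain $s',t'$ by normalizing the arguments of $s,t$. Root steps keep arguments normal, so $s'$ and $t'$ reach their common normal form by root steps.

If $s'=t'$, then $s$ and $t$ have the same head and $E$-equivalent arguments. The induction hypothesis applies to the arguments.

Otherwise, by symmetry, assume that $s'$ reaches $t'$ by at least one root step. An argument of $s'$ or $t'$ that is a word was already an argument of $s$ or $t$, so it is not secret. The claim gives $s'=F_u$ and $t'=G_{\pi(u)}$. All their arguments are words, so $s=s'$ and $t=t'$. ■

**Lemma 2** The class of $F_u$ under $M_\pi$ is $\{F_u,G_{\pi(u)}\}$, and a term with no subterm of the form $F_u$ or $G_v$ is alone in its class. Given ground terms $s,t$, one can in polynomial time either conclude that $s\not\approx_{M_\pi}t$ for all $\pi$, or produce a conjunction of statements "$\pi(u)=v$" that holds exactly when $s\approx_{M_\pi}t$.

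**Proof** Mark the positions of a term that hold a subterm of the form $F_u$ or $G_v$. Such a subterm has a control symbol at its root and nowhere else. So marked positions are parallel, and a step of $M_\pi$ neither creates nor removes one. A step exchanges $F_u$ and $G_{\pi(u)}$ at one marked position, and these pairs are disjoint.

Hence $s\approx_{M_\pi}t$ exactly when three conditions hold: the terms have the same marked positions, they agree outside the marked subterms, and at each marked position their subterms are equal or form a pair $\{F_u,G_v\}$ with $\pi(u)=v$. All the assertions follow. ■

**Lemma 3** Let $H$ be any presentation over $\Sigma_d$ with $|H|<N$. Then $H$ and $M_{\mathrm{id}}$ disagree on a test equation, or on an instance of an equation of $H$ in which every variable is replaced by $z_0$ or $z_1$.

**Proof** Choose $u$ such that $F_u\approx G_u$ is not in $H$ in either orientation. If $H$ does not prove this equation, we are done. Otherwise, consider the first non-trivial step of a derivation from $F_u$ to $G_u$. It uses an equation $l\approx r$ of $H$, in some orientation, such that $l\ne r$ and an instance of $l$ is a subterm of $F_u$.

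There is a substitution $\theta$ with values in $\{z_0,z_1\}$ such that $l\theta\ne r\theta$. To find it, take a topmost position where $l$ and $r$ carry different symbols. If a variable is involved, the difference can be preserved because $z_0$ and $z_1$ have different heads. The equation $l\theta\approx r\theta$ follows from $H$. We show that it fails in $M_{\mathrm{id}}$.

Suppose $l\ne F_u$. Then $g$ does not occur in $l\theta$, and each subterm of $l\theta$ with head $f$ either is $f(\bot,\dots,\bot)$ or contains some $z_i$. By Lemma 2, $l\theta$ is alone in its class.

Suppose $l=F_u$. Its class is $\{F_u,G_u\}$. Since $G_u$ contains no $z_i$, the equality $r\theta=G_u$ would force $r=G_u$, contrary to the choice of $u$. ■

**Lemma 5** If $\phi_1,\dots,\phi_S$ have formulas of depth at most $\Delta$, then their shuffle is computed by a program with at most $S(2\cdot4^\Delta+1)$ rounds.

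**Proof** We use the construction of Ben-Or and Cleve (1992) over the two-element field. Write the state as $(y_1,y_2,y_3)$. An *instruction* has one of two forms:

- $y_i\leftarrow y_i\oplus y_jb$, where $i\ne j$ and $b$ is a constant or a bit of the current tuple;
- $b\leftarrow b\oplus y_1$, where $b$ is a bit of the current tuple.

An instruction is an involution that involves the state and at most one component of the tuple. It can be carried out in one round, with the identity on the other components.

For a formula $\phi$ and $i\ne j$, we construct a sequence $[i,j,\phi]$ of instructions that adds $y_j\phi$ to $y_i$ and has no other net effect. A leaf needs one instruction. For $\psi\oplus\chi$, use $[i,j,\psi]$ followed by $[i,j,\chi]$. For $\psi\wedge\chi$, let $l$ be the third index and use

$$[i,l,\psi],\quad[l,j,\chi],\quad[i,l,\psi],\quad[l,j,\chi].$$

This restores $y_l$ and adds $y_l\psi\oplus(y_l\oplus y_j\chi)\psi=y_j\psi\chi$ to $y_i$. A formula of depth $\Delta$ thus needs at most $4^\Delta$ instructions.

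Suppose a step of the shuffle adds $\phi$ to the bit $b$. Starting from $q_0=(0,1,0)$, run $[1,2,\phi]$, then $b\leftarrow b\oplus y_1$, then $[1,2,\phi]$ again. The first part sets $y_1$ to the value of $\phi$, and the second updates $b$. Since $\phi$ does not read $b$, the third returns the state to $q_0$. Concatenating these sequences for all $S$ steps gives the program. ■
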